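# Sustaining Bellman Optimality in Zero-Sum POSGs with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming for zero-sum partially observable stochastic games (zs-POSGs) maintains continuation policies that are optimal at each occupancy state reached. The dimension of that state grows exponentially with time. We ask whether an error of $\epsilon$ suffices to stop this growth in discounted games. Our only assumption is that the players can jointly mix the hidden state, as they can whenever the kernel is positive.

We prove that controllers with $\mathrm{poly}(1/\epsilon)$ bits of memory remain $\epsilon$-optimal, against deviators with unlimited memory, outside a set of stages of density at most $\epsilon$. This holds for arbitrary private observations, any number of players and general rewards. In zero-sum games the memory can even be erased periodically. The exceptional stages cannot all be removed: in one fixed zs-POSG with a positive kernel, near-optimality at every stage up to $\ell$ requires $\lfloor \ell/4\rfloor$ bits. However, one random number shared before play restores finite memory at every stage.

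## 1 Introduction

Shapley [1] showed that fully observable discounted zero-sum games have memoryless policies that are optimal from every stage onward. Occupancy states carry the underlying recursion over to games with private observations [2, 3, 4]. Building on them, Escudie, Sabatelli and Dibangoye [5] designed a point-based planner with compact linear programs, later developed in [6, 7]. Their formulation keeps, at every stage, two continuation policies whose guarantees meet at the value of the current occupancy state. They identify two obstacles to long horizons: the cost of an update, which they address, and the growing dimension of occupancy states, which remains.

For a single agent, mixing removes the second obstacle. Old observations say little about the current state, so a finite window is nearly sufficient [8]. This argument fails in a game. If one player acts on recent observations, the other benefits from slightly older ones in predicting those actions. The first player then benefits from older ones still. This is Townsend's regress of forecasting the forecasts of others [9].

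This paper shows that the regress can be stopped, but in general only by interrupting optimal play.

- **Finite memory suffices at almost all stages** (Theorem 3.1). We assume no information sharing, no observed rewards and no informative sensors.
- **Zero-sum players can periodically forget everything** (Theorem 3.3). With one shared random number, they are near-optimal at every stage (Corollary 3.4).
- **Without interruptions or shared randomness, exponentially many memory states can be necessary** (Theorem 5.1), even with a positive kernel and a fixed error.

The main new tool is a replay argument. The players save their histories at a suitable moment and return to these saved histories forever. We show that a player who remembers all the repetitions gains almost nothing from them.

## 2 Background

This section defines the games, the optimality criterion and the mixing assumption.

### 2.1 Problem Formulation

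A POSG is a tuple $M=(X,U,Z,p,r,s_0,\gamma)$ with $N$ players. The sets of hidden states $X$, joint controls $U=\prod_iU^i$ and joint observations $Z=\prod_iZ^i$ are finite. The kernel is $p(y,z\mid x,u)$, the initial distribution is $s_0$, and $\gamma\in(0,1)$. Player $i$ has reward $r^i(x,u)\in[-1,1]$. A zs-POSG has two players, $\bullet$ and $\circ$, with $r^\circ=-r^\bullet$.

A player's history lists its own controls and observations. A policy maps histories to distributions over controls, and players randomize independently. The return of a joint policy $\pi$ from stage $\tau$ is
$$J^i_\tau(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge\tau}\gamma^{t-\tau}r^i(x_t,u_t).$$

A *controller with $b$ bits* has at most $2^b$ memory states. It draws its control from its memory state, then updates that state using its control and observation. Initialization and updates may be randomized.

### 2.2 Problem Reformulation

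The occupancy state $s_\tau$ is the joint law of the hidden state and the full histories at stage $\tau$. The *gap* of $\pi$ at that stage is
$$G_\tau=\sum_{i=1}^N\Big(\sup_{\tilde\pi^i}J^i_\tau(\tilde\pi^i,\pi^{-i})-J^i_\tau(\pi)\Big),$$
where $\tilde\pi^i$ ranges over all policies that agree with $\pi^i$ before $\tau$. A deviator may use its entire history, even if its controller does not.

In a zs-POSG, using the notation of [5] with normalized rewards,
$$G_\tau=\upsilon^\circ_\tau(s_\tau;\pi^\circ_{\tau:})-\upsilon^\bullet_\tau(s_\tau;\pi^\bullet_{\tau:}).$$
The two terms are the guarantees of the continuation policies, and the optimal value at $s_\tau$ lies between them. Thus $G_\tau=0$ is exactly the bookkeeping constraint of [5].

An exact equilibrium satisfies this constraint at every stage. An ordinary $\epsilon$-equilibrium only ensures $G_\tau\le N\epsilon\gamma^{-\tau}$, which says nothing about most of a long run. As in contemporaneous $\epsilon$-equilibrium [10], the gap values a deviation at the time it begins. Unlike that notion, it averages over the histories generated by $\pi$. Imposing a finite horizon $\ell$ changes $G_\tau$ by at most $2N\gamma^{\ell-\tau}$, so we work with an infinite horizon.

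### 2.3 Forgetting Properties

**Definition 2.1.** A *scramble* is a joint policy of some finite length $m$ with the following property. Run it from state $x$, ignoring earlier histories. Let $q(y,\omega\mid x)$ be the law of the final state and of the players' *records* $\omega$, meaning their controls and observations during these $m$ stages. For some $\lambda\in(0,1]$,
$$q(y,\omega\mid x)\ge\lambda\,q(y,\omega\mid x')\qquad\text{for all }x,x',y,\omega.\tag{1}$$

Condition (1) only says that the possible outcomes do not depend on $x$. A scramble exists in each of the following cases:

- the kernel is positive, which covers almost every kernel;
- one joint control has positive state transitions, and observations depend only on the new state and the control;
- one joint control resets the game, as in the tiger problem;
- the game is primitive in the sense of [11].

The players may learn a great deal about the state during a scramble. Throughout, distances between laws are in total variation.

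**Lemma 2.2 (Adapted from Del Moral and Guionnet [12]).** [Proof in Appendix A] *Run at least $n$ scrambles, and condition on all the records of a set $C$ of players. Consider the conditional law of the state after the $n$-th scramble, together with all later states and records. Changing the initial distribution changes this law by at most $(1-\lambda^2)^n$.*

Stability of this kind underlies finite-window policies for one agent [8] and the approximation of primitive games with public observations [11]. With private observations, Kao and Subramanian [13] bound the loss incurred by given approximate summaries in cooperative games. Liu and Zhang [14] use information sharing and observability, and Sang and Maheshwari [15] study the Nash gap of truncated histories.

Lemma 2.2 does not itself provide a summary for a game, because each player must also predict the other players' memories. Indeed, Gensbittel, Pęski and Renault [16] showed that no finite family of information structures approximates all others for all zero-sum payoffs. This leaves the following question.

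> *With arbitrary private observations, can the gap be kept small indefinitely using memory that does not grow with time?*

## 3 Exploiting Scrambles

This section states the main result and the construction behind it.

**Theorem 3.1.** [Proof in Appendix C] *Let $M$ be a POSG with a scramble. There is a constant $c=c(M)$ such that, for every $\epsilon\in(0,1/2)$, some controllers with at most $\epsilon^{-c}$ bits each satisfy $G_0\le\epsilon$ and*
$$\#\{\tau<\ell:G_\tau>\epsilon\}\le\epsilon\ell+\epsilon^{-c}\qquad\text{for every }\ell.$$

The controllers reuse saved histories, which creates two difficulties. First, repeated use may gradually disclose a saved history to another player. We prevent this from mattering by disclosing in advance everything that could leak. Second, a saved history no longer matches the current hidden state. We place this mismatch at a moment that is nearly irrelevant to later decisions.

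**Disclosure.** Let $\mu$ be the invariant state distribution of the scramble. Say that $i$ *can signal to* $j\ne i$ if two finite joint policies, differing only for $i$, give different laws to $j$'s history when started from $\mu$. Let $C_j$ consist of $j$ and all players with a signalling path to $j$.

A *broadcast* is a joint policy through which every $j$ decodes a message from every member of $C_j$. Lemma A.1 constructs broadcasts with arbitrarily small error. Communication through actions is a familiar device in repeated games [17].

**Scripts.** Fix $\delta\in(0,1)$. Let $H,n\ge1$ be the least integers with $\gamma^H\le\delta$ and $(1-\lambda^2)^n\le\delta$. Let $\widehat G_\tau$ be the gap computed from the rewards of stages $\tau,\dots,\tau+H-1$ only. Then
$$G_\tau\le\widehat G_\tau+2N\delta.\tag{2}$$
A *plan* is a deterministic $H$-stage policy. Let $\mathcal Y$ be the product of $X$ and all players' sets of plans, and put $K=1+\lfloor2\delta^{-2}\ln|\mathcal Y|\rfloor$.

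Call an occupancy state *closed* if each player $j$'s history determines the histories of $C_j$. The initial state $s_0$, with empty histories, is closed. A *script* from a closed state is a joint policy with four phases of fixed lengths:

1. an arbitrary opening, possibly empty;
2. $K(n+1)+n$ scrambles, where scramble number $k(n+1)$ is called *cut $k$*, for $1\le k\le K$;
3. a broadcast of the records of phases 1 and 2, with error probability at most $\delta$;
4. a *free phase* of $P\ge H$ stages, forming a $\gamma^P\delta$-Nash equilibrium of the $P$-stage discounted game that starts from the occupancy state reached after phase 3.

**Replays.** In a *replay from cut $k$*, the players follow the script until just before that cut, and each saves its history. They then play an *interlude*: any joint policy of fixed length that begins with $n$ scrambles and ends with $n$ scrambles, possibly the same ones. Finally, each player resumes the script at cut $k$ as if its history were the saved one. The hidden state is not restored.

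**Theorem 3.2.** [Proof in Appendix B] *For every script there are numbers $g_{k,t}\ge0$, for $1\le k\le K$ and $0\le t\le P-H$, such that*
$$\frac1K\sum_{k=1}^Kg_{k,t}\le\frac{30N\delta}{\lambda}\qquad\text{for every }t.$$
*In every replay from cut $k$, whatever the interlude, $\widehat G$ is at most $g_{k,t}$ at stage $t$ of the resumed free phase.*

The interlude may contain any number of earlier replays, so errors do not accumulate. Moreover, $K$ does not depend on $P$, so the free phase can occupy almost all the time.

The controllers of Theorem 3.1 keep their saved histories forever. In zero-sum games this is unnecessary.

**Theorem 3.3.** [Proof in Appendix D] *Let $M$ be a zs-POSG with a scramble, and let $\epsilon>0$. There are an $L$-stage joint policy and a set $E\subseteq\{0,\dots,L-1\}$ with $|E|\le\epsilon L$ that have the following property. If both players discard their histories at stage $\tau$ and run this policy, then $G_{\tau+t}\le\epsilon$ for every $t\in\{0,\dots,L-1\}\setminus E$, whatever is played before and after.*

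Repeating this block gives policies that use only a finite window and a periodic clock. Randomizing its starting time spreads out the exceptional stages.

**Corollary 3.4.** [Proof in Appendix D] *Let $M$ be a zs-POSG with a scramble, and let $\epsilon>0$.*

1. *If both players observe one uniform draw from a suitable finite set before play, finite controllers achieve $G_\tau\le\epsilon$ for every $\tau$.*
2. *If one player can signal to the other, finite controllers without shared randomness achieve $G_\tau\le\epsilon$ for all sufficiently large $\tau$.*

## 4 Horizon-Free Planning

Theorem 3.1 reduces planning over an unbounded run to solving one finite game. Algorithm 1 takes as given the scramble and the signalling tests, which depend only on $M$.

> **Algorithm 1: Planning by replay.**
> 1. Set $\delta=\lambda\epsilon^2/(72N|X|)$ and compute $H$, $n$ and $K$.
> 2. As the opening, take an equilibrium of the $H$-stage game from $s_0$. Append phases 2 and 3.
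> 3. Let $V$ be $mn+H$ plus the lengths of phases 2 and 3. Set $P=\lceil4V/\epsilon\rceil$ and solve the free phase.
> 4. Choose $k$ minimizing $\sum_tg_{k,t}$, using formula (4) below.
> 5. Output controllers that follow the script until just before cut $k$ and save their histories. They then repeat the following *round* forever: perform $n$ scrambles, reload the saved histories, and finish the script.

The script has $\mathrm{poly}(1/\epsilon)$ stages. For a fixed zs-POSG with rational data, step 3 is a sequence-form linear program [18], and step 4 evaluates finite sums over the game tree. The total time is $2^{\mathrm{poly}(1/\epsilon)}$, independently of the horizon. Any other solver that certifies the required accuracy may be used in step 3.

Under the resulting controllers, the joint law of the hidden state and the memories has fixed dimension. The return $J_\tau^\bullet$ is a linear function of this law. At every stage with $G_\tau\le\epsilon$, it is within $\epsilon$ of the optimal value at the full occupancy state $s_\tau$.

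## 5 Necessity of Exceptional Stages

One might hope to replace the interruptions by a small error at every stage. This is impossible, even with a positive kernel.

**Theorem 5.1.** [Proof in Appendix E] *For every $\gamma\in(0,1)$ there are a zs-POSG with $p(y,z\mid x,u)>0$ everywhere and a constant $\epsilon_0>0$ with the following property. If two controllers satisfy $G_\tau\le\epsilon_0$ for all $\tau\le\ell$, then the controller of $\bullet$ has at least $\lfloor\ell/4\rfloor$ bits. This holds even if their rules vary with the stage.*

Storing the history up to stage $\ell$ takes $O(\ell)$ bits, so the order is optimal.

The game issues a chain of private signals alternately to the two players, an idea from [16]. Each signal is authenticated by its predecessor, in the manner of Wegman and Carter [19]. Best responses force the players to recite this chain at half the speed at which it arrives, so a backlog builds up. Observation noise makes the recital stable: a rare lapse by one player can be anticipated by the other only on a much rarer event.

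## 6 Conclusion

In discounted POSGs with a scramble, bounded memory sustains approximate equilibrium at almost all stages, whatever the players observe. For zero-sum games, this stops the growth of the occupancy state while preserving the Bellman constraint up to $\epsilon$ at those stages. Requiring it at every stage can force exponential growth, unless the players share one random number.

These guarantees concern deviations from the occupancy states that the controllers generate. They are not guarantees on the undiscounted average reward. We have not determined whether Theorem 3.1 holds without a scramble, or whether some game requires a positive density of exceptional stages.

## A Preliminary Lemmas

**Proof of Lemma 2.2.** Summing $q$ over the records outside $C$ gives a kernel $q_C$ that still satisfies (1). In particular, the same record sequences are possible from every start.

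Given the records $w_1,w_2,\dots$ of $C$, the states between scrambles form a Markov chain. Its $l$-th kernel is
$$\frac{q_C(y,w_l\mid x)\,\beta_l(y)}{\sum_{y'}q_C(y',w_l\mid x)\,\beta_l(y')},$$
where $\beta_l(y)$ is the probability of the later records from $y$. These kernels do not depend on the initial distribution. Each row is at least $\lambda^2$ times any other row, so each kernel contracts total variation by $1-\lambda^2$. What follows scramble $n$ depends on the initial distribution only through the state at its end. ∎

**Lemma A.1 (Broadcast).** *Messages of $b\ge2$ bits can be broadcast in $O(b\log(b/\delta))$ stages with error probability at most $\delta$, conditionally on any past. The implied constant depends only on $M$.*

*Proof.* Suppose $i$ can signal to $j$. Then two test policies, differing only for $i$, give some event of $j$'s history probabilities $p_0$ and $p_0+\theta$ from $\mu$, with $\theta>0$.

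By (1), the state kernel of a scramble dominates $\lambda\mu$. A fixed number of scrambles therefore brings any state law within $\theta/4$ of $\mu$. To send a bit, the players perform these scrambles, ignore their records, and run the test, with $i$ choosing its policy according to the bit. Given any past, the event has probability at most $p_0+\theta/4$ for one bit value and at least $p_0+3\theta/4$ for the other.

By the Azuma–Hoeffding inequality, $O(\log(1/\eta))$ repetitions give error at most $\eta$. Relay all bits along signalling paths on a fixed schedule, and take a union bound. ∎

**Lemma A.2 (No leakage).** *Let $C=C_j$, and suppose all policies begin with $n$ scrambles. From state $x$, the law of the pooled history of $C$, over any finite length, is within $\delta$ of a law that depends only on $x$ and the policies of $C$.*

*Proof.* We first show that, from $\mu$, this law does not depend on the outsiders' policies at all, whether or not play begins with scrambles. Suppose it does. Changing outsiders one at a time, some $i\notin C$ changes the probability of an event of the pooled history by some $\theta>0$. Append a broadcast of the histories with error below $\theta/2$. Then $i$ changes the law of $j$'s own history, so $i\in C$, a contradiction.

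By (1), each scramble can be generated as follows. With independent probability $\lambda$, draw its outcome from $\sum_{x'}\mu(x')q(\cdot\mid x')$. Otherwise use a residual kernel. The first case occurs in some of the first $n$ scrambles with probability at least $1-(1-\lambda)^n\ge1-\delta$.

Condition on its first occurrence and on everything earlier. The game then proceeds exactly as if started from $\mu$. Hence the law of the remaining history of $C$ depends only on the continuation policies of $C$, which are determined by the earlier records of $C$. The law of those earlier records does not depend on the outsiders' later policies. So all admissible outsider policies give laws with a common part of mass at least $1-\delta$. Fix any one of them as the reference. ∎

Now fix a player $j$ and a stage. Draw a plan for each other player from its policy, given its history. Let $Y$ consist of these plans and the hidden state, so $Y$ takes at most $|\mathcal Y|$ values. Let $Q(f,Y)\in[-1,1]$ be $j$'s expected $H$-stage return from plan $f$, and let $\sigma$ be the mixed plan prescribed by $j$'s policy. For any finite random variable $A$ that determines $\sigma$, define
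$$\operatorname{reg}(A)=\mathbb E\max_f\mathbb E\big[Q(f,Y)-Q(\sigma,Y)\mid A\big].$$
This is the best expected gain from choosing a plan as a function of $A$. When $A$ is $j$'s history, it is $j$'s term in $\widehat G$. Also write
$$\Delta(D;Y\mid A)=\mathbb E\,\big\|\mathrm{law}(D,Y\mid A)-\mathrm{law}(D\mid A)\otimes\mathrm{law}(Y\mid A)\big\|_1 .$$

**Lemma A.3.** *Let $I$ denote mutual information in nats.*

- *(a) $\operatorname{reg}(A)\le\operatorname{reg}(A,D)\le\operatorname{reg}(A)+\Delta(D;Y\mid A)$.*
- *(b) Changing the law of $(A,Y)$ by $\eta$ changes $\operatorname{reg}(A)$ by at most $4\eta$.*
- *(c) Reweighting the law by a density that is a function of $A$ bounded by $c$ multiplies $\operatorname{reg}(A)$ by at most $c$.*
- *(d) $\Delta(D;Y\mid A)\le\Delta(D;D'\mid A)+\sqrt{2I(D;Y\mid A,D')}$.*
- *(e) If the law of $(A,D,D')$ is within $\eta$ of one under which $D$ and $D'$ are independent given $A$, then $\Delta(D;D'\mid A)\le8\eta$.*

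*Proof.* For (a), $\max_f\mathbb E\,Q(f,Y)$ is convex and $1$-Lipschitz in the $\ell_1$ norm of the law of $Y$, while $\mathbb E\,Q(\sigma,Y)$ does not depend on the conditioning. For (b), the gain from any choice of plan lies in $[-2,2]$. For (c), the conditional law of $Y$ is unchanged and the maximum in the definition is nonnegative.

For (d), convexity and the triangle inequality give
$$\Delta(D;Y\mid A)\le\Delta(D;(D',Y)\mid A)\le\Delta(D;D'\mid A)+\Delta(D;Y\mid A,D').$$
Apply Pinsker's and Jensen's inequalities to the last term.

For (e), let $\psi(D\mid A)$ be the conditional kernel of the nearby law. The true law is within $2\eta$ of $\mathrm{law}(A,D')\,\psi(D\mid A)$. Marginalizing out $D'$ shows that replacing $\psi$ by the true $\mathrm{law}(D\mid A)$ costs at most another $2\eta$. The $\ell_1$ distance is twice the total variation. ∎## B Proof of Theorem 3.2

Let $\mathbb P$ be the law of the uninterrupted script. Fix a player $j$ and a free stage $t\le P-H$, and put $C=C_j$. Define:

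- $A$: the history of $j$ at that stage, together with the pooled history of $C$ at the end of phase 2;
- $D_k$: the state before cut $k$, the state after it, and all players' records during it;
- $B_k$: the pooled history of $C$ just before cut $k$.

Note that $A$ determines $B_k$. For a sequence $w$ of $n$ scramble records of $C$, let $\phi(\cdot\mid w)$ be the posterior of the final state when starting from $\mu$. Define it arbitrarily if $w$ is impossible.

**Step 1: the script has small regret.** Let $\rho$ be $j$'s regret given its own history. A deviation that realizes $\rho$ raises its return in the free game by at least $\gamma^t(\rho-2\gamma^H)$. This is at most $\gamma^P\delta$, so $\rho\le3\delta$.

The initial occupancy state is closed, and the broadcast fails with probability at most $\delta$. So $j$ can reconstruct $A$ except with that probability, and using the reconstruction in place of $A$ loses at most $2\delta$. Hence
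$$\operatorname{reg}_{\mathbb P}(A)\le5\delta.$$

**Step 2: the cuts are nearly independent given $A$.** Cut $k$ is immediately preceded by $n$ scrambles that come after all earlier cuts. By Lemma 2.2, the law of $D_k$ given $(B_k,D_{<k})$ is within $\delta$ of a kernel depending only on $B_k$. This kernel draws the state from $\phi$ and then applies $q$.

Let $B'$ be the pooled record of $C$ from cut $k$ to the current stage. Cut $k$ is followed by at least $n$ scrambles. The state after it and the continuation policies of $C$ are determined by $(B_k,D_k)$. By Lemma A.2, the law of $B'$ given the entire past through cut $k$ is within $\delta$ of a kernel depending only on $(B_k,D_k)$.

Making both replacements changes the law by at most $2\delta$. Under the new law, $(D_k,B')$ is independent of $D_{<k}$ given $B_k$. The variable $A$ is a function of $(B_k,B')$ and determines $B_k$. So, under that law, $D_k$ and $D_{<k}$ are independent given $A$. Lemma A.3(e) yields
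$$\Delta(D_k;D_{<k}\mid A)\le16\delta.$$

**Step 3: a typical cut is nearly irrelevant.** We average a chain rule, as in [20]:
$$\sum_{k=1}^KI(D_k;Y\mid A,D_{<k})\le\ln|\mathcal Y|.$$
By Lemma A.3(d) and concavity, the average over $k$ of $\Delta(D_k;Y\mid A)$ is at most $16\delta+\sqrt{2\ln|\mathcal Y|/K}\le17\delta$. Lemma A.3(a) and Step 1 give
$$\frac1K\sum_k\operatorname{reg}_{\mathbb P}(A,D_k)\le22\delta.\tag{3}$$

**Step 4: comparison with a replay.** Consider any replay from cut $k$. Let $h$ be the saved joint history and $x$ the hidden state when it is saved. Let $W$ be the pooled record of $C$ during the interlude, and $\xi$ the state at its end. Let $(y,\omega)$ be the outcome of the resumed cut.

Define $A$ from the saved history followed by the resumed play, and put $D_k=(x,y,\omega)$. Player $j$'s true history is a function of $(A,W)$. By Lemma A.3(a), it suffices to bound $\operatorname{reg}(A,W,D_k)$.

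The interlude begins with $n$ scrambles. By Lemma A.2, the law of $W$ given $(h,x)$ is within $\delta$ of a kernel $\kappa(W\mid B_k,x)$. The interlude also ends with $n$ scrambles. By Lemma 2.2, the law of $\xi$ given $(h,x,W)$ is within $\delta$ of $\phi(\xi\mid w)$, where $w$ consists of the last $n$ scramble records in $W$.

The replay is therefore within $2\delta$ of the law $\mathbb Q$ that generates $(h,x,W,y,\omega)$ with probability
$$\mathbb P(h,x)\,\kappa(W\mid B_k,x)\sum_\xi\phi(\xi\mid w)\,q(y,\omega\mid\xi)$$
and then continues the script from $(h,\omega,y)$.

Extend $\mathbb P$ by drawing $W$ from $\kappa(\cdot\mid B_k,x)$ with independent randomness. The two laws continue identically from $(h,\omega,y)$, so (1) gives
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{\sum_\xi\phi(\xi\mid w)\,q(y,\omega\mid\xi)}{q(y,\omega\mid x)}\le\frac1\lambda.$$
This density is a function of $(W,D_k)$. Under $\mathbb P$, the variable $W$ is independent of $Y$ given $(A,D_k)$. Applying parts (b), (c) and (a) of Lemma A.3 in turn,
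$$\operatorname{reg}_{\rm replay}(A,W,D_k)\le\operatorname{reg}_{\mathbb Q}(A,W,D_k)+8\delta\le\lambda^{-1}\operatorname{reg}_{\mathbb P}(A,D_k)+8\delta.$$

The right-hand side does not depend on the interlude. Restoring the indices $j$ and $t$, set
$$g_{k,t}=\sum_{j=1}^N\Big(\lambda^{-1}\operatorname{reg}^{j,t}_{\mathbb P}(A,D_k)+8\delta\Big).\tag{4}$$
By (3), its average over $k$ is at most $30N\delta/\lambda$. ∎

## C Proof of Theorem 3.1

Use Algorithm 1. The required equilibria exist because the games are finite and have perfect recall. The opening gives $\widehat G_0=0$, so $G_0\le2N\delta\le\epsilon$.

By Theorem 3.2, for the chosen cut the average over $t$ of $g_{k,t}+2N\delta$ is at most $32N\delta/\lambda\le\epsilon^2/2$. By Markov's inequality, this quantity exceeds $\epsilon$ for at most $\epsilon P/2$ values of $t$.

Every round is a replay. Its interlude consists of all earlier rounds followed by its own first $n$ scrambles. By (2), the number of stages of a round with gap above $\epsilon$ is therefore at most
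$$V+\epsilon P/2\le3\epsilon P/4.\tag{5}$$
Each round has at least $P$ stages.

For fixed $M$, both $H$ and $n$ are $O(\log(1/\epsilon))$, and $\ln|\mathcal Y|=O(H|Z|^H)$. Hence $K$, the broadcast length, $V$ and $P$ are polynomial in $1/\epsilon$. A controller stores its saved history, its record in the current round and a counter, which takes $O(P)$ bits. The initial segment and an incomplete last round contribute $O(P)$ further stages. Both quantities are at most $\epsilon^{-c}$ for a suitable $c$. ∎

## D Proof of Theorem 3.3 and Corollary 3.4

Assume $\epsilon<1/2$. Take $\delta$, $V$ and $P$ as in Algorithm 1, but with an empty opening.

**Step 1: one script for all initial states.** Precede the script by a *prefix* of $Tn'$ scrambles, with $T$ and $n'$ chosen below. Suppose for now that each player $j$ is handed the prefix records of $C_j$. Since $i\in C_j$ implies $C_i\subseteq C_j$, a prefix started in state $x$ produces a closed occupancy state $s^x$.

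Phases 2 and 3 ignore the prefix. Consider the pure free-phase policies $f$ of $\bullet$ and $f'$ of $\circ$ that depend only on records after the prefix. Let $\Gamma(y,f,f')\in[-1,1]$ be their expected free-phase return when the prefix ends in state $y$. This finite zero-sum game does not depend on $T$ or $n'$.

We use the following property of multiplicative weights [21]. For any $T$ payoff vectors in $[-1,1]^F$, it chooses each mixed action from the preceding vectors and has average regret $O(\sqrt{\ln|F|/T})$ against every fixed action.

We construct mixed policies $\sigma_l^\bullet,\sigma_l^\circ$, for $l=1,\dots,T$, that depend only on the last $(l-1)n'$ prefix records available to each player. Run multiplicative weights separately at each prefix history of $\bullet$, with payoff vectors
$$w_l(f)=\mathbb E_\mu\big[\Gamma(y,f,\sigma^\circ_l)\mid\text{the last }ln'\text{ prefix records of }C_\bullet\big].$$
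Do the same for $\circ$ with the opposite sign. The required dependence holds by induction.

By Lemma 2.2, $w_l(f)$ is within $2(1-\lambda^2)^{n'}$ of the conditional expectation given the whole prefix history of $\bullet$ under any $s^x$. Thus, under every $s^x$ and for every $\sigma^\bullet$ depending on that history,
$$\frac1T\sum_l\mathbb E\big[\Gamma(y,\sigma^\bullet,\sigma_l^\circ)-\Gamma(y,\sigma_l^\bullet,\sigma_l^\circ)\big]\le O(T^{-1/2})+4(1-\lambda^2)^{n'}.$$
Add the corresponding inequality for $\circ$. The terms $\Gamma(y,\sigma_l^\bullet,\sigma_l^\circ)$ cancel because the game is zero-sum. For large $T$ and $n'$, the averaged policies are therefore a $\gamma^P\delta$-equilibrium under every $s^x$. By Kuhn's theorem, they define a single script valid from all these states. Let $g^x_{k,t}$ be its bounds from Theorem 3.2.

**Step 2: the block.** Run the prefix, then the script until just before cut $k$, and save the histories. Perform $n$ scrambles, then broadcast the prefix records with error at most $\delta$. Finally play $R$ rounds, using the decoded prefix records.

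Unless that broadcast fails, this process coincides with the one in which the records are handed over. So each player's regret increases by at most $4\delta$.

The block ignores the preceding play, which is therefore independent of the block given its initial state $x$. Telling both players $x$ can only increase their regrets. Hence the gap at stage $t\le P-H$ of any free phase is at most
$$\sum_{x\in X}g^x_{k,t}+8\delta+4\delta,$$
where the last term comes from (2). The average of this bound over $k$ and $t$ is at most $72|X|\delta/\lambda=\epsilon^2/2$.

Choose the best $k$. Then (5) bounds a fixed set of exceptional stages in each round. For large $R$, the stages before the first round make up at most an $\epsilon/4$ fraction of the block. This proves Theorem 3.3. ∎

**Proof of Corollary 3.4.** Take a block with accuracy $\eta$. Choose $H'$ with $8\gamma^{H'}\le\eta$, and concatenate blocks so that $L\ge H'/\eta$. Let $S$ be uniform on $\{0,\dots,L-1\}$. In a zs-POSG every gap is at most $2$.

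For part 1, both players see $S$. They follow an equilibrium of the $L$-stage game for $S$ stages, then repeat the block. For fixed $\tau$, the gap is the average over $S$ of the conditional gaps. There are three cases:

- If $S\ge\tau+H'$, the conditional gap is at most $8\gamma^{H'}\le\eta$.
- At most $H'$ values satisfy $\tau<S<\tau+H'$.
- Among the values $S\le\tau$, at most $\eta L$ put $\tau$ at an exceptional position. The others give a gap of at most $\eta$.

Hence $G_\tau\le5\eta$.

For part 2, the player who can signal draws $S$ and transmits it with error at most $\eta$. Both then wait $S$ stages, the receiver using its decoded value, and repeat the block. If both knew $S$, every sufficiently late gap would be at most $3\eta$. Decoding errors add at most $8\eta$. Taking $\eta=\epsilon/11$ proves both parts. ∎

## E Proof of Theorem 5.1

Put $\theta=(1-\gamma)/8$. Let $\mathbb F$ be a field of size $2^b\ge2/\theta$, identified with strings of $b$ bits. Fix $0<\beta\le\theta/(6b+3)$.

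A *key* is an element of $\mathbb F^2$. A *ticket* is a pair $(k,a)$ consisting of a key and a tag in $\mathbb F$. A key $e$ *accepts* $(k,a)$ if
$$a=e_1+e_2k_1+e_2^2k_2.$$
To *sign* $k$ with $e$ is to attach this tag. If $e$ is uniform among the keys accepting a given ticket, then $e_2$ is uniform. Accepting a different ticket makes $e_2$ a root of a nonzero polynomial of degree at most two. This has probability at most $2/2^b\le\theta$.

**The game.** Controls and observations are tickets. The states are the initial state $\mathsf{start}$ and all triples of keys $(e,e^\bullet,e^\circ)$. The reward is zero at $\mathsf{start}$. Elsewhere,
$$r^\bullet=\mathbf 1\{e^\bullet\text{ accepts }u^\bullet\}-\mathbf 1\{e^\circ\text{ accepts }u^\circ\}.$$
A transition has four steps.

1. At $\mathsf{start}$, draw $e$ uniformly. In every state, draw independent uniform keys $k,k'$. Let $c$ be $k$ signed with $e$, and let $c'$ be $k'$ signed with $k$.
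2. From $\mathsf{start}$, the next state is $(k',e,k)$. Otherwise it is $(k',\text{key of }u^\circ,\text{key of }u^\bullet)$.
3. With probability $\beta$, replace the next state by a uniform state.
4. Flip each bit of $c$ and $c'$ independently with probability $\beta$. Show the resulting tickets to $\bullet$ and $\circ$, respectively.

All transition probabilities are positive, and observations do not depend on controls. A control at stage $t$ affects only its owner's acceptance at $t$ and the opponent's acceptance at $t+1$.

Let $c_{2t-1}$ and $c_{2t}$ be the tickets issued to $\bullet$ and $\circ$ on entering stage $t$. Let $\tilde c_i$ be the observed version of $c_i$, and $e^{(i)}$ the key that signed $c_i$. For $i\ge2$, this is the key of $c_{i-1}$ unless the issuing state was replaced.

Condition on the times at which replacements occur. The keys that sign one player's tickets are then independent and uniform, and independent of the keys inside those tickets. Two facts follow.

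- Each player's tickets, whether original or observed, are independent and uniform. They are also independent of the bit flips and replacement times.
- Given that player's history, the flips and the replacement times, the key $e^{(i)}$ signing one of its tickets is uniform among those accepting $c_i$.

At stage $t\ge1$, each player holds exactly one of $\tilde c_t$ and $\tilde c_{t+1}$. Call it that player's *due* ticket. Let $a_t$ be the larger of the two probabilities of playing something else, and set $a_0=0$.

**Step 1: the due ticket is a strict best response.** Fix a player with history $h$ at stage $t$ and due ticket $\tilde c_i$. For $t\ge2$, the opponent's due ticket at stage $t-1$ was $\tilde c_{i-1}$. Let $d(h)$ be the conditional probability that the opponent did not play it. For $t=1$, put $d=0$.

Consider the event that neither $c_{i-1}$ nor $c_i$ has a flipped bit, and that no replacement affected the states at stages $t-1$ and $t$ or the state that issued $c_i$. Omit any condition that refers to something before the start of play. Given $h$, this event has probability at least $1-(6b+3)\beta\ge1-\theta$. On this event, the player is checked against $e^{(i)}$, provided that $t=1$ or the opponent played its due ticket.

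So the due ticket is accepted with conditional probability at least $1-\theta-d(h)$. Any other ticket is accepted with probability at most $2\theta+d(h)$. If $d(h)\le\theta$, switching to the due ticket gains at least $1-5\theta$ now and loses at most $\gamma$ in discounted reward at the next stage. The normalized gain is at least
$$(1-\gamma)(1-5\theta-\gamma)\ge\theta^2.$$

The player can make this switch whenever $d(h)\le\theta$, and afterwards behave as if it had not switched. Therefore
$$\Pr\{\text{the due ticket is not played at }t\}\le G_t/\theta^2+\Pr\{d(h)>\theta\}.\tag{6}$$

**Step 2: lapses do not accumulate.** Let $t\ge2$. Let $f\in[0,1]$ be the opponent's probability of a lapse at stage $t-1$, as a function of its observed bits. Then $\mathbb Ef\le a_{t-1}$.

Let $v$ be the corresponding string before the flips, which is uniform. Put $\rho=1-2\beta$, and let $T_\rho f(v)$ be the average of $f$ over the flips. Given $v$, the history $h$ is independent of those flips and of the opponent's private randomization. Hence $d(h)=\mathbb E[T_\rho f(v)\mid h]$.

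Bonami's inequality [22] states that $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ on the uniform Boolean cube of any dimension. Write $2/(1+\rho^2)=1+\alpha$, so that $\alpha>0$. Since $0\le f\le1$,
$$\Pr\{d(h)>\theta\}\le\theta^{-2}\|T_\rho f\|_2^2\le\theta^{-2}a_{t-1}^{1+\alpha}.$$
Together with (6), this gives, for every $t\ge1$,
$$a_t\le\theta^{-2}\big(G_t+a_{t-1}^{1+\alpha}\big).$$

Choose $0<a_*\le1/4$ with $a_*^\alpha\le\theta^2/2$, and set $\epsilon_0=\theta^2a_*/2$. If $G_t\le\epsilon_0$ for all $t\le\ell$, induction gives $a_t\le a_*$ at all those stages.

**Step 3: the backlog must be stored.** Let $\tau=\lfloor\ell/2\rfloor$, and let $S$ be the memory state of $\bullet$ at stage $\tau$. There are at least $\lfloor\ell/4\rfloor$ odd indices $i\in[\tau,2\tau-1]$. For each of them, $\bullet$ has received $\tilde c_i$ by stage $\tau$ and plays it at stage $i$ with probability at least $3/4$.

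Its later observations and random choices are independent of $S$ and of these tickets. By data processing and Fano's inequality, $S$ carries at least $\frac34\cdot3b-1\ge1$ bit of information about each such ticket. The tickets are independent, so these contributions sum to at most the entropy of $S$. The controller therefore has at least $\lfloor\ell/4\rfloor$ bits. ∎
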